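# Best-Arm Identification with Generative Proxy: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap prediction that is correlated with a costly reward can shorten the search for the best of several alternatives. Ma, Qin, Zhu, and Zuo (2026) showed that their algorithm `PROBE` achieves this saving without knowing the correlation. We give a shorter, self-contained proof of their main theorem, for the same algorithm and with the same constants. The original analysis controls the random leverage of every least-squares fit by a separate concentration argument. We show that this step is unnecessary. The number of observations lost to estimating the slope is a conditional expectation of a single squared Gaussian, so Jensen's inequality gives the fitted intercept the confidence radius of an oracle that knows the correlation. The theorem then follows from one union bound and a geometric sum.

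**Key words:** best-arm identification, control variates, least squares, sample complexity

## 1. Introduction

In best-arm identification (BAI), a decision maker samples a finite set of alternatives until the best one can be named with prescribed confidence. When a sample is a real experiment, such as a price offered to a customer, a predictive model can often score the same unit at little cost. If this proxy score has a known mean and correlation $\rho$ with the reward, subtracting the right multiple of it lowers the noise variance from $1$ to $1-\rho^2$.

The right multiple is unknown. The algorithm `PROBE` of Ma et al. (2026) estimates it by ordinary least squares (OLS) on fresh batches, and sizes each batch using an upper certificate on the residual variance. Their main theorem states that this procedure is correct and that its sample complexity retains the factor $1-\rho^2$.

The difficulty in the analysis is that the OLS intercept is not Gaussian. Its conditional variance depends on the observed proxies through a random and unbounded leverage. Ma et al. exclude the batches with large leverage, which takes a separate lemma and an extra event for every arm and round. In this paper, we average over the leverage instead, which is both shorter and sharper.

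### 1.1. Main Contribution

The model, the algorithm, and the theorem are due to Ma et al. (2026). Our contribution is the proof.

- In Section 3, we state one proposition about a single batch. Its main part says that the OLS intercept satisfies the usual known-correlation confidence bound as soon as the batch size is logarithmic in the inverse error probability.
- In Section 4, we deduce the full theorem and its $(\epsilon,\delta)$-PAC extension, and we compare the two proofs.

The complete proofs are in the appendix. They use only elementary properties of Gaussian vectors and the inequalities of Markov and Jensen.

### 1.2. Related Work

**Fixed-confidence identification.** Elimination with geometrically shrinking tolerances is standard (Even-Dar et al. 2006, Karnin et al. 2013). The closest work is Ma et al. (2026), whose proof is the only earlier one we know for this theorem. We keep the standard elimination argument and their way of summing batch sizes, and we change the probabilistic analysis.

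**Control variates with estimated coefficients.** The Gaussian theory of the regression estimator is classical (Lavenberg and Welch 1981). Nelson and Staum (2006) apply it to ranking and selection. Their sample sizes reserve error probability for the leverage, and already suggest that estimating the slope costs roughly a $\chi^2$ number of observations. Verma and Hanawal (2021) and Ji et al. (2025) use Student intervals that contain the observed leverage, and the former write the leverage in the form we use. For bounded controls, Leluc et al. (2021) obtain a radius of oracle order plus a second-order term. Our radius for a Gaussian control contains neither the leverage nor a correction term.

**Gaussian tools.** Isolating one regression coefficient by projection is the device of Frisch and Waugh (1933). Comparing a spherical variable with a Gaussian through the independence of length and direction is folklore; see Barthe et al. (2005) for related moment computations. Our variance bounds are the usual Chernoff bounds for $\chi^2$ variables, as in Laurent and Massart (2000). We claim none of these tools, only their use to shorten this analysis.

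## 2. Problem Formulation

This section fixes the setting of Ma et al. (2026). Throughout, $\log$ is the natural logarithm.

### 2.1. BAI Baseline

There are $K\ge2$ arms with unknown means $p_i\in[0,1]$ and a unique best arm $i^*$. The gaps are $\Delta_i=p_{i^*}-p_i$ for $i\ne i^*$ and $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$, so $0<\Delta_i\le1$. For $\delta\in(0,1)$, an algorithm is *$\delta$-PAC* if it stops and returns $i^*$ with probability at least $1-\delta$. We write $T$ for its total number of pulls.

### 2.2. BAI with Proxy Scores

Pulls are independent. A pull of arm $i$ reveals a jointly Gaussian reward and proxy $(X,Y)$ with means $(p_i,m_i)$, unit variances, and correlation $\rho_i\in(-1,1)$. The learner knows $m_i$ but not $\rho_i$. With $W=Y-m_i$, the model is equivalent to

$$
X=p_i+\rho_iW+\sqrt{v_i}\,\xi,\qquad v_i=1-\rho_i^2, \tag{1}
$$

where $W$ and $\xi$ are independent standard Gaussians.

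## 3. Proxy OLS and the `PROBE` Algorithm

We first state what is needed about one batch, and then recall the algorithm.

### 3.1. OLS Preliminaries

Fix an arm and drop its index. From $s\ge3$ pulls, form

$$
(\hat p,\hat\rho)=\arg\min_{a,b}\sum_{l=1}^s(X_l-a-bW_l)^2,\qquad
\hat v=\frac1{s-2}\sum_{l=1}^s(X_l-\hat p-\hat\rho W_l)^2 .
$$

For $\eta\in(0,1)$, the residual-variance upper certificate is

$$
U(s,\hat v,\eta)=\begin{cases}\hat v/(1-2y),&y<1/2,\\ +\infty,&y\ge1/2,\end{cases}
\qquad\text{where } y=\sqrt{\frac{\log(1/\eta)}{s-2}}. \tag{2}
$$

**Proposition 1.** *Each of the following inequalities fails with probability at most $\eta$.*

*(a) $|\hat p-p|\le\sqrt{2v\log(2/\eta)/s}$, provided $s\ge3\log(2/\eta)$.*

*(b) $U(s,\hat v,\eta)\ge v$.*

*(c) $U(s,\hat v,\eta)\le(1+\kappa)v$, provided $0<\kappa\le1$ and $s-2\ge64\log(1/\eta)/\kappa^2$.*

The proof is in Appendix B.

**Remark 1 (Averaging over the leverage).** Given the proxies, $\hat p$ is Gaussian with variance $v/(s-D)$, where $D=(\sum_lW_l)^2/\sum_lW_l^2$. Thus estimating the slope costs $D$ of the $s$ observations. The key fact is that $D=\mathbb E[G^2\mid D]$ for a standard Gaussian $G$. By Jensen's inequality, this loss changes the Gaussian tail bound only by a constant factor, so no tail bound on $D$ is needed.

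### 3.2. The `PROBE` Algorithm

The inputs are $K$, $\delta$, and a tolerance $\kappa\in(0,1]$. We number the calibration stage as round $0$. Set $\delta_0=\delta/(8K)$ and, for $r\ge1$,

$$
\delta_r=\frac{\delta}{16Kr^2},\qquad \varepsilon_r=2^{-r},\qquad L_r=\log\frac2{\delta_r}=\log\frac{32Kr^2}{\delta}.
$$

**Algorithm 1: `PROBE` (Ma et al. 2026).**

1. Pull every arm $t_{\rm cal}=2+\lceil64\log(8K/\delta)/\kappa^2\rceil$ times and compute $\hat v_{i,0}$. Set $U_{i,0}=\widetilde U_{i,0}=U(t_{\rm cal},\hat v_{i,0},\delta_0)$ and $S_1=\{1,\dots,K\}$.
2. For $r=1,2,\dots$, while $|S_r|>1$:
   - From each $i\in S_r$, draw a fresh batch of size
   $$t_{i,r}=\max\Big\{3,\ \lceil1+16L_r\rceil,\ \lceil8\log(4/\delta_r)\rceil,\ \lceil64U_{i,r-1}L_r\varepsilon_r^{-2}\rceil\Big\}.$$
   - Compute $\hat p_{i,r}$ and $\hat v_{i,r}$ from that batch. Set $\widetilde U_{i,r}=U(t_{i,r},\hat v_{i,r},\delta_r)$ and $U_{i,r}=\min\{U_{i,r-1},\widetilde U_{i,r}\}$.
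   - Keep $S_{r+1}=\{i\in S_r:\hat p_{i,r}\ge\max_{j\in S_r}\hat p_{j,r}-\varepsilon_r\}$.
3. Return the remaining arm.

All batch sizes are finite, because $U_{i,r}\le U_{i,0}<\infty$.

## 4. Sample Complexity

We now state the main theorem of Ma et al. (2026) and explain how it follows from Proposition 1.

### 4.1. $\delta$-PAC Analysis

**Theorem 1.** *Under model (1), `PROBE` is $\delta$-PAC. With probability at least $1-\delta$,*

$$
T\le K\left(2+\left\lceil\frac{64\log(8K/\delta)}{\kappa^2}\right\rceil\right)
+\sum_{i=1}^K\left(\frac{1536(1+\kappa)(1-\rho_i^2)}{\Delta_i^2}\,\Lambda_i+\log\Big(\frac3{2\Delta_i}\Big)(64\Lambda_i+6)\right), \tag{3}
$$

*where $\Lambda_i=\log\big(\frac{12K}{\delta}\log_2\frac{3}{2\Delta_i}\big)$.*

*Proof Sketch.* Apply Proposition 1 to every batch and take a union bound. Parts (a) and (b) make all round-$r$ estimates accurate to $\varepsilon_r/5$. The best arm therefore survives, and arm $i$ is pulled only while $2^r\le2.8/\Delta_i$. Part (c) bounds the batch sizes, whose leading terms grow geometrically. Appendix A gives the details. ∎

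**Remark 2 (Reading of the original statement).** The condition $\kappa\le1$ is implicit in Ma et al. and is used in the proof of their Lemma 3. Some restriction is unavoidable, since $\kappa\ge5$ gives $U_{i,0}=\infty$.

The factor $\log(3/(2\Delta_i))$ in (3) is printed there without a base, while the round count behind it requires base $2$. We prove the base-$2$ bound first, and then the stronger natural-logarithm bound, so both readings are covered.

The $(\epsilon,\delta)$-PAC extension follows from the same proof. For $\epsilon\in(0,1]$, stop at the latest after the first round with $\varepsilon_r<2\epsilon/3$, and return any survivor. On the clean event of Appendix A, a suboptimal survivor of that round has gap at most $7\varepsilon_r/5<\epsilon$. Every round that is run satisfies $2^r\le3/\epsilon$. Hence the count (8) holds with $\max\{\Delta_i,\epsilon\}$ in place of $\Delta_i$, which gives the bound of Ma et al. for this setting.

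### 4.2. Comparison with the Original Proof

The original proof rests on a proposition and three lemmas. Here Proposition 1 and a union bound replace all four. In the table, $L=\log(2/\eta)$.

| Step | Ma et al. (2026) | This paper |
|---|---|---|
| Law of the intercept | Inversion of the Gram matrix (Proposition 2) | One inner product |
| Random leverage | A Gaussian tail, a $\chi^2$ tail, a union bound, and three conditions on $s$ (Lemma 2) | Averaged out by Jensen's inequality |
| Variance certificates | Laurent–Massart inequalities (Lemmas 1 and 3) | Markov's inequality, with the same moment formula as for the intercept |
| Clean event | Four kinds of events and an induction (Lemma 1) | Two conditions per batch, neither involving the leverage |
| Radius for $\hat p$ | $\sqrt{4vL/s}$, with error probability $2\eta$ | $\sqrt{2vL/s}$, with error probability $\eta$ |

The substantive simplification is the removal of the leverage lemma and its events. The other changes streamline steps that the two proofs share.

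## 5. Conclusion

We gave a short proof that `PROBE` is $\delta$-PAC and meets the sample bound of Ma et al. (2026). Beyond a logarithmic batch size, the standard oracle confidence radius remains valid when the slope is estimated, and the rest is ordinary phase elimination. The argument uses the rotational invariance of the Gaussian proxy vector. It would be useful to find an equally direct argument for non-Gaussian proxies.

# Appendix

## A. Proof of Theorem 1

**Clean event.** Let $\mathcal E$ be the event that every batch $(i,r)$ that is drawn satisfies

$$
\widetilde U_{i,r}\ge v_i\qquad\text{and}\qquad
\begin{cases}\widetilde U_{i,0}\le(1+\kappa)v_i,&r=0,\\[2pt] |\hat p_{i,r}-p_i|\le\sqrt{2v_iL_r/t_{i,r}},&r\ge1.\end{cases}
$$

Given the earlier rounds, the active set and batch sizes are fixed, and each batch is a fresh i.i.d. sample. The definition of $t_{\rm cal}$ and the bound $t_{i,r}\ge16L_r$ allow us to apply Proposition 1 with $\eta=\delta_r$. Hence

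$$
\Pr(\mathcal E^c)\le2K\sum_{r\ge0}\delta_r=\frac\delta4+\frac\delta8\sum_{r\ge1}\frac1{r^2}<\delta .
$$

From now on, assume $\mathcal E$. For an arm pulled in round $r\ge1$, the certificate $U_{i,r-1}=\min_{j<r}\widetilde U_{i,j}$ lies in $[v_i,(1+\kappa)v_i]$. Since $8\log(4/\delta_r)\le16L_r$, the batch size satisfies

$$
64v_iL_r4^r\ \le\ t_{i,r}\ \le\ 64(1+\kappa)v_iL_r4^r+16L_r+2. \tag{4}
$$

**Elimination correctness.** The lower bound in (4) gives $|\hat p_{i,r}-p_i|\le\varepsilon_r/\sqrt{32}<\varepsilon_r/5$. Thus, if $i^*$ and $i\ne i^*$ are both active,

$$
\hat p_{i^*,r}-\hat p_{i,r}\ge\Delta_i-\tfrac25\varepsilon_r. \tag{5}
$$

The right side exceeds $-\varepsilon_r$, so $i^*$ is never eliminated. If $i$ survives round $r$, the left side is at most $\varepsilon_r$, so $\Delta_i\le\frac75\varepsilon_r=2.8\,\varepsilon_{r+1}$. Therefore

$$
2^r\le2.8/\Delta_i\quad\text{whenever arm $i$ is pulled in round } r\ge1. \tag{6}
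$$

For $r=1$, this holds because $\Delta_i\le1$. For $i=i^*$, it holds because some other arm $j$ is pulled in the same round and $\Delta_{i^*}\le\Delta_j$. In particular, the algorithm stops and returns $i^*$.

**Sample complexity.** Fix an arm and drop its index. Let $R\ge1$ be the last round in which it is pulled. Put $k=K/\delta\ge2$ and $\ell=\log_2(3/(2\Delta))$, so that $\Lambda=\log(12k\ell)$. From $\Delta\le1$ and $2^R\le3/\Delta$, we get $\ell\ge\max\{1/2,R-1\}\ge R/2$. Hence

$$
L_r\le\log(128k\ell^2)\le2\Lambda\quad(r\le R),\qquad\quad \sum_{r=1}^R4^r\le\frac43\,4^R\le\frac{12}{\Delta^2}.
$$

Summing the upper bound in (4) gives

$$
\sum_{r=1}^Rt_r\le\frac{1536(1+\kappa)v\Lambda}{\Delta^2}+16\sum_{r=1}^RL_r+2R, \tag{7}
$$

and so

$$
\sum_{r=1}^Rt_r\le\frac{1536(1+\kappa)v\Lambda}{\Delta^2}+\ell\,(64\Lambda+4). \tag{8}
$$

Summing over arms and adding $Kt_{\rm cal}$ proves the base-$2$ reading of (3).

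**The natural logarithm.** Let $d=\log(3/(2\Delta))=\ell\log2$. Since $2R\le4\ell\le6d$, inequality (7) yields (3) as stated once we check that $\sum_{r=1}^RL_r\le4d\Lambda$.

- If $R=1$, then $\Delta\le1$ gives $4d>1.6$ and $12\ell>7$. Since $k\ge2$ and $64<14^{1.6}$, we have $L_1=\log(32k)\le1.6\log(7k)\le4d\Lambda$.
- If $R\ge2$, then (6) gives $d\ge\log(15/7)+(R-2)\log2$, so $4d\ge3+2(R-2)$ and $12\ell>13$. Since $k\ge2$, we have $L_1+L_2=\log(4096k^2)\le3\log(13k)\le3\Lambda$. Each of the other $R-2$ terms is at most $2\Lambda$. ∎

## B. Proof of Proposition 1

All three parts use the Gaussian integral

$$
\mathbb E\,e^{aQ}=(1-2a)^{-n/2}\qquad(Q\sim\chi^2_n,\ a<1/2). \tag{9}
$$

Write the batch as $X=p\mathbf 1+\rho W+\sqrt v\,\xi$, where $W$ and $\xi$ are independent standard Gaussian vectors in $\mathbb R^s$. Almost surely, $\mathbf 1$ and $W$ are linearly independent. The OLS residual $X-\hat p\mathbf 1-\hat\rho W$ is the projection of $\sqrt v\,\xi$ onto $\{\mathbf 1,W\}^\perp$.

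**Part (a).** Let $u$ be the component of $\mathbf 1$ orthogonal to $W$. Then

$$
\langle u,\mathbf 1\rangle=\|u\|^2=s-D,\qquad D=\frac{\langle\mathbf 1,W\rangle^2}{\|W\|^2}.
$$

The residual is orthogonal to $u$, which gives $(\hat p-p)\|u\|^2=\sqrt v\,\langle u,\xi\rangle$. Given $W$, the error $\hat p-p$ is therefore $\mathcal N(0,v/(s-D))$.

The standard Gaussian $G=\langle\mathbf 1,W\rangle/\sqrt s$ satisfies $G^2=D\,\|W\|^2/s$. The variable $D$ depends only on the direction of $W$. That direction is independent of $\|W\|^2$, which has mean $s$. Hence $\mathbb E[G^2\mid D]=D$.

Put $L=\log(2/\eta)\le s/3$. A standard Gaussian $Z$ satisfies $\Pr(|Z|>z)\le e^{-z^2/2}$, because its density obeys $\varphi(z+x)\le e^{-z^2/2}\varphi(x)$ for $x,z\ge0$. Applying this given $W$, then Jensen's inequality, and then (9), we obtain

$$
\Pr\Big(|\hat p-p|>\sqrt{2vL/s}\Big)\le e^{-L}\,\mathbb E\,e^{LD/s}\le e^{-L}\,\mathbb E\,e^{LG^2/s}=\frac{e^{-L}}{\sqrt{1-2L/s}}\le\sqrt3\,e^{-L}<\eta .
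$$

**Part (b).** The space $\{\mathbf 1,W\}^\perp$ has dimension $n=s-2$ and is independent of $\xi$, so $Q=n\hat v/v\sim\chi^2_n$. Take $y$ from (2), so that $e^{-ny^2}=\eta$. We may assume $y<1/2$, since otherwise $U=\infty$. Markov's inequality for $e^{-yQ}$ and the bound $\log(1+2y)\ge2y-2y^2$ give

$$
\Pr(U<v)=\Pr\big(Q<n(1-2y)\big)\le e^{ny(1-2y)}(1+2y)^{-n/2}\le e^{-ny^2}=\eta .
$$

**Part (c).** Here $y\le\kappa/8\le1/8$, so $(1+\kappa)(1-2y)\ge(1+8y)(1-2y)\ge1+4y$. Markov's inequality for $e^{yQ}$ and the bound $-\log(1-2y)\le2y+4y^2$ give

$$
\Pr\big(U>(1+\kappa)v\big)\le\Pr\big(Q>n(1+4y)\big)\le e^{-ny(1+4y)}(1-2y)^{-n/2}\le e^{-2ny^2}\le\eta .\qquad∎
$$
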